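# A PROOF WITHOUT BLOCKS OF THE OSTROVSKY–SIROTA TAIL ESTIMATE IN THE LAW OF THE ITERATED LOGARITHM FOR $L_p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Sirota estimated the tail of $\sup_n\|S(n)\|/(\sqrt n\,v(n))$, for sums of centered i.i.d. random vectors in $L_p$, $2\le p<\infty$, by a series over blocks of integers. We prove a stronger estimate, with explicit constants, by summing one inequality for a single step of the walk. The argument uses no blocks, no maximal inequality and no inequality of Rosenthal type. Their estimate follows by grouping terms.

As printed, their theorem has a reversed condition on the blocks and a misplaced bracket, and we show that either one makes it false. We prove it with the two corrections that their own argument requires, and with the same constants. The proof also covers mixed Lebesgue spaces whose exponents all lie in $[2,\infty)$.

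## 1. Notation. The problem.

**1.** Let $(X,\mu)$ be a separable $\sigma$-finite measure space, let $2\le p<\infty$, and write $\|\cdot\|$ for the norm of $L_p(X,\mu)$. For a real random variable $\eta$ put $|\eta|_L=(\mathbf E|\eta|^L)^{1/L}$.

Let $\xi=\xi(x,\omega)$ be a jointly measurable real random field with paths in $L_p$, such that $\mathbf E\xi(x)=0$ for almost all $x$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put $S(n)=\xi_1+\dots+\xi_n$, $S(0)=0$. Fix a strictly increasing sequence $v(n)\to\infty$ with $v(1)=1$, for example
$$v_r(n)=[\log\log(n+e^e-1)]^r,\qquad r>0.$$
The quantity to be estimated is
$$Q(u)=\mathbf P\Big(\sup_{n\ge1}\frac{\|S(n)\|}{\sqrt n\,v(n)}>u\Big).\tag{1.1}$$

**2.** For $L\ge p$ set
$$\sigma_L(x)=|\xi(x)|_L,\qquad M(L)=\|\sigma_L\|\in[0,\infty].$$
Let $K_R(L)$ be the supremum of $|\zeta_1+\dots+\zeta_n|_L/(\sqrt n\,|\zeta_1|_L)$ over all $n$ and all centered i.i.d. real $\zeta_j$ with $0<|\zeta_1|_L<\infty$. Put
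$$g(L)=2K_R(L)M(L),\qquad L_0=\sup\{L:g(L)<\infty\},\qquad h(z)=\inf_{p<L<L_0}\Big(\frac{g(L)}z\Big)^L.\tag{1.2}$$

Integers $1=A(1)<A(2)<\cdots$ split the positive integers into blocks $\Delta(k)=\{n:A(k)\le n<A(k+1)\}$. Suppose that, for some $w>1$,
$$\sup_k\frac{A(k+1)-1}{A(k)}\le w^2.\tag{1.3}$$
The main theorem of Ostrovsky and Sirota [1, Theorem 2.1], corrected as explained in item 3, states that
$$Q(u)\le\sum_{k=1}^\infty h\big(u\,v(A(k))/w\big),\qquad u\ge e.\tag{1.4}$$

**The aim of this note is a short proof of (1.4) from first principles.**

**3.** The statement above differs from the printed one in two places.

* Condition (2.6) of [1] reads $\inf_k(A(k+1)-1)/A(k)\ge w^2$. Step 4 of the proof there needs an upper bound on these ratios, as in (1.3).
* Formula (2.2) of [1] has $(\int_X\mathbf E|\xi(x)|^L\,d\mu)^{1/L}$ in place of $M(L)$. The estimate (2.14a) proved there has $M(L)$.

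Both corrections are needed; see Section 4. If $\mu(X)\le1$, Hölder's inequality shows that $M(L)$ is at most the printed expression, so in that case (1.4) also holds with the printed $g$.

**4.** The only earlier proof of (1.4) known to us is the one in [1]. It bounds the moments of $S(n)$ by the inequalities of Minkowski and Rosenthal, applies Doob's inequality for Banach-valued martingales in each block, and takes a union bound. Rosenthal's inequality is what makes $K_R$ finite and the bound explicit. See [2] for earlier tail estimates in Banach spaces, and [3] for the block method for real martingales.

We keep only Minkowski's inequality. The idea is that the $n$-th step raises the conditional mean of $(\|S(n)\|/\sqrt n)^L$ by at most a constant times $1/n$. The best exponent $L$ grows with $n$. This costs nothing, because until the boundary is crossed the ratio of $\|S(n)\|$ to the boundary is at most $1$.

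**5.** Several ingredients are known. The scalar inequality (2.5) below is Rio's [4], and Dedecker and Merlevède [5] extended it to Lebesgue spaces. We prove it in full by the second-derivative method familiar from [6], [7], [8].

Stopping a process whose upward drift is summable is a classical device; see Robbins and Siegmund [9]. The closest use of it that we know is by Koolen, Pérez-Ortiz and Lardy [10]. They obtain a finite-time law of the iterated logarithm for real sub-Gaussian sums from a fixed function of $S(n)/\sqrt{n+1}$ with drift of order $1/n$. The contribution here is to use powers with increasing exponents, which requires only moments and recovers the infimum in (1.2) separately in each term.

## 2. Main result: the tail estimate in ordinary Lebesgue spaces.

For $L\ge p$ and $z>0$ define
$$b(L,z)=\Big(\frac{\sqrt{L-1}\,M(L)}{z}\Big)^L,\qquad H(z)=\inf_{L\ge p}b(L,z).\tag{2.1}$$

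**Theorem 2.1.** *Let $2\le p<\infty$, and let $\xi_j$ and $v$ be as in Section 1. Then for every $u>0$*
$$Q(u)\le\sum_{n=1}^\infty\frac{H(u\,v(n))}{n}.\tag{2.2}$$
*Consequently the inequality in (1.4) holds for all $u>0$ whenever $w>1$ and*
$$\sum_{n\in\Delta(k)}\frac1n\le w^2\quad\text{for every }k.\tag{2.3}$$
*In particular it holds under (1.3), and one may take the infimum over all such $w$ and partitions.*

**Proof.**

**Step 1. Lemma 2.1.** *If $L\ge p$, $M(L)<\infty$, and $f\in L_p$ is non-random, then*
$$\mathbf E\|f+\xi\|^L\le\big(\|f\|^2+(L-1)M(L)^2\big)^{L/2}.\tag{2.4}$$

**Proof of Lemma 2.1.** First let $s\in\mathbb R$, and let $\eta$ be a centered real variable with $|\eta|_L<\infty$. We claim that
$$|s+\eta|_L^2\le s^2+(L-1)|\eta|_L^2.\tag{2.5}$$
This is clear for $s=0$. Otherwise $\varphi(t)=\mathbf E|s+t\eta|^L$ is positive by Jensen's inequality, is $C^2$ by dominated convergence, and has $\varphi'(0)=0$. Hölder's inequality gives
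$$\varphi''(t)=L(L-1)\,\mathbf E\big(|s+t\eta|^{L-2}\eta^2\big)\le L(L-1)\,\varphi(t)^{1-2/L}\,|\eta|_L^2.$$
Since $2/L\le1$, it follows that
$$(\varphi^{2/L})''\le\tfrac2L\,\varphi^{2/L-1}\varphi''\le2(L-1)|\eta|_L^2.$$
Integrating twice gives (2.5).

Now apply Minkowski's integral inequality, which is valid because $L\ge p$, and then (2.5) at almost every $x$:
$$\big(\mathbf E\|f+\xi\|^L\big)^{2/L}\le\Big(\int_X|f(x)+\xi(x)|_L^p\,d\mu\Big)^{2/p}\le\big\|f^2+(L-1)\sigma_L^2\big\|_{L_{p/2}}.\tag{2.6}$$
The triangle inequality in $L_{p/2}$ gives (2.4). $\square$

**Step 2. Proof of (2.2).** We may assume that $\xi$ is not zero and that $M(L)<\infty$ for some $L\ge p$. Put $z_n=u\,v(n)$. Fix a non-empty finite set $\Lambda$ of exponents $L\ge p$ with $M(L)<\infty$, and let $L_n$ minimize $b(L,z_n)$ over $\Lambda$. For $L'>L$, the ratio $b(L',z)/b(L,z)$ is strictly decreasing in $z$. Since $z_n$ is strictly increasing, we get $L_1\le L_2\le\cdots$.

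Put $R_0=Y_0=0$ and, for $n\ge1$,
$$R_n=\frac{\|S(n)\|}{z_n\sqrt n},\qquad T=\inf\{n:R_n>1\},\qquad Y_n=\begin{cases}R_n^{L_n},&n<T,\\ 1,&n\ge T.\end{cases}$$
Thus $Q(u)=\mathbf P(T<\infty)$. Let $\mathbf E_{n-1}$ denote conditional expectation given $\xi_1,\dots,\xi_{n-1}$. These variables determine the event $\{T\ge n\}$.

On this event we have $Y_n\le R_n^{L_n}$, and also $R_{n-1}^{L_n}\le Y_{n-1}$, because $R_{n-1}\le1$ and the exponents do not decrease. Moreover $\|S(n-1)\|^2\le(n-1)z_n^2R_{n-1}^2$. Apply Lemma 2.1 with $f=S(n-1)$ and $L=L_n$, and then the convexity of $t\mapsto t^{L/2}$:
$$\mathbf E_{n-1}Y_n\le\Big(\frac{n-1}{n}R_{n-1}^2+\frac1n\cdot\frac{(L_n-1)M(L_n)^2}{z_n^2}\Big)^{L_n/2}\le Y_{n-1}+\frac{b(L_n,z_n)}{n}.\tag{2.7}$$

On $\{T<n\}$ we have $Y_n=Y_{n-1}=1$, so the inequality between the outer terms of (2.7) holds there too. Taking expectations and summing,
$$\mathbf P(T\le N)\le\mathbf EY_N\le\sum_{n=1}^N\frac1n\,\min_{L\in\Lambda}b(L,z_n).$$
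For fixed $N$, we can choose $\Lambda$ so that each of these $N$ minima is arbitrarily close to $H(z_n)$. Letting $N\to\infty$ then proves (2.2).

**Step 3. Passage to (1.4).** A sum of $m=\lfloor L\rfloor$ independent symmetric signs equals $m$ with probability at least $2^{-L}$. Hence $2K_R(L)\ge\sqrt m\ge\sqrt{L-1}$, so $H\le h$.

The function $H$ is non-increasing, and $w^2H(z)\le H(z/w)$ because every exponent is at least $2$. Under (2.3), therefore,
$$\sum_{n\in\Delta(k)}\frac{H(u\,v(n))}n\le w^2H\big(u\,v(A(k))\big)\le h\big(u\,v(A(k))/w\big).$$
Summing over $k$ gives (1.4). Finally, (1.3) implies (2.3), since $\Delta(k)$ has at most $A(k+1)-1$ elements, each at least $A(k)$. The theorem is proved. $\square$

**Example 2.1.** Suppose that $M(L)\le cL^{1/\beta}$ for all $L\ge p$, where $c>0$ and $0<\beta\le\infty$. Take $r=\frac12+\frac1\beta$ and $v=v_r$. Then, with an absolute constant $C$,
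$$Q(u)\le C\exp\big(-(u/(ec))^{1/r}\big),\qquad u\ge ec\,p^r.$$
To see this, put $\lambda=(u/(ec))^{1/r}\ge p$ and $\ell_n=\log(n+e^e-1)\ge e$. The choice $L=\lambda\log\ell_n$ gives
$$H(u\,v_r(n))\le e^{-L}=\ell_n^{-\lambda}\le e^{2-\lambda}\ell_n^{-2},$$
and $\sum_n 1/(n\ell_n^2)<\infty$. For $\beta=\infty$ this is a sub-Gaussian tail under the classical norming $v_{1/2}$.

## 3. The tail estimate in mixed Lebesgue spaces.

Let $X=X_1\times\dots\times X_l$ be a product of separable $\sigma$-finite measure spaces. The mixed norm $\|f\|_{\vec p}$ is obtained by taking the $L_{p_1}$ norm in $x_1$, then the $L_{p_2}$ norm in $x_2$, and so on. Use this norm in the definitions of $Q$ and $M$, and replace $p$ by $\bar p=\max_jp_j$ in the ranges of $L$.

**Theorem 3.1.** *If $2\le p_j<\infty$ for every $j$, then Theorem 2.1 holds in $L_{\vec p}$.*

**Proof.** Only Lemma 2.1 depends on the norm. For $L\ge\bar p$, apply Minkowski's integral inequality once in each variable, beginning with $x_l$, and then use (2.5). This gives
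$$\big(\mathbf E\|f+\xi\|_{\vec p}^L\big)^{2/L}\le\big\|f^2+(L-1)\sigma_L^2\big\|_{\vec p/2}\le\|f\|_{\vec p}^2+(L-1)M(L)^2.$$
The last step is the triangle inequality, valid because every $p_j/2\ge1$. Steps 2 and 3 are unchanged. $\square$

**Remark 3.1.** Beyond its main theorem, [1] also considers mixed spaces with some $p_j<2$, and the spaces $C(T,L_p)$. Those extensions are not treated here.

## 4. Concluding remarks.

**A. The size of $K_R$.** Let $U_n=\zeta_1+\dots+\zeta_n$ be a sum of centered i.i.d. real variables. Apply (2.5) conditionally on $U_{n-1}$, and then the triangle inequality in $L_{L/2}(\mathbf P)$. This gives $|U_n|_L^2\le|U_{n-1}|_L^2+(L-1)|\zeta_1|_L^2$. Together with Step 3,
$$\tfrac12\sqrt{L-1}\le K_R(L)\le\sqrt{L-1},\qquad L\ge2.$$
The upper bound is Rio's [4]. The explicit bound used in [1] has the larger order $L/\log L$. Below we use $(2K_R(4))^4\le144$.

**B. The printed condition on the blocks is insufficient.** Let $X$ be one point of mass $1$, let $p=2$, and let $\xi$ be a symmetric sign. The two versions of $g$ coincide, and $h(z)\le144z^{-4}$.

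The theorem in [1] allows any strictly increasing $v\to\infty$ with $v(1)=1$; take $v=v_{1/4}$. Choose $A(k)$ so that $A(k+1)\ge4A(k)+1$ and $v(A(k))\ge k$. The printed condition then holds with $w=2$, and the right side of (1.4) is at most $2304\,u^{-4}\sum_kk^{-4}$, which tends to $0$ as $u\to\infty$.

However, Khinchin's theorem [11] states that $\limsup_n|S(n)|/\sqrt{2n\log\log n}=1$ almost surely. Hence $Q(u)=1$ for every $u$.

**C. The printed function $g$ is insufficient for general $\mu$.** Let $X$ be one point of mass $11^4$, let $p=2$, and let $\xi=\pm1/11$ with equal probabilities. Then $\|\xi\|=11$, so $Q(10)=1$. But $\int_X\mathbf E|\xi|^4d\mu=1$, so the printed $g$ again gives $h(z)\le144z^{-4}$.

Take $v(n)=n$, $A(k)=2^k-1$ and $w=\sqrt2$. Every ratio $(A(k+1)-1)/A(k)$ equals $w^2$, so both versions of the block condition hold. Yet the printed bound at $u=10$ is at most $576\cdot10^{-4}\sum_k(2^k-1)^{-4}<0.07$.

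**D. A smaller moment function.** Dedecker and Merlevède [5, Lemma 1.1 and the proof of Theorem 2.2] show that, for $L\ge p\ge2$, inequality (2.4) holds with $M(L)$ replaced by $(\mathbf E\|\xi\|^L)^{1/L}$, which is at most $M(L)$. Step 2 then gives (2.2) with the same replacement. This refinement is not used above.
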